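# On the growth of the weights in the convex solution to the minimum-time control problem for linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-time problem for a discrete-time linear system can be relaxed into the minimization of a weighted sum of the Euclidean norms of the states. The known conditions for this relaxation to be exact involve the initial state and the horizon. This paper gives weights that depend on neither, for inputs in a compact convex set with the origin in its interior. For every system, one geometric sequence of weights brings the state to zero, horizon permitting, at most $\nu$ steps after the minimum time, where $\nu$ is the controllability index. This delay cannot be reduced in general. For a polytopic input set and almost every system, the delay can be removed. Geometric weights suffice if the spectrum is real, and weights $K^t(t!)^\kappa$ with any $\kappa>c$ suffice if there are $c\ge1$ pairs of nonreal eigenvalues. In the latter case, factorial growth is necessary for all weights above an explicit geometric threshold. The exponent $c$ is then optimal if $c=1$ or if the eigenvalue of least modulus is real, and it is within one of optimal otherwise.

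## 1 Introduction

Steering a system to the origin as fast as possible with bounded inputs is a basic problem of optimal control. In discrete time its objective is an integer, which is inconvenient for numerical solvers and for predictive control. Bako, Chen and Lecoeuche [1] proposed to minimize the convex cost $\sum_t w(t)\|x(t)\|$ instead. They proved that a minimum-time control results if the weights $w(t)$ obey a certain recursion. That recursion contains a number defined from the minimizers, so it depends on the initial state, on the horizon and on the weights being chosen.

Verschueren et al. [2] later used geometric weights $\theta^t$ with the $\ell_1$-norm, and obtained time optimality for a given instance when $\theta$ is large enough. The ill-conditioning caused by large weights is discussed in [3], and a least-squares alternative is given in [4]. In continuous time, finite-time arrival under nonsmooth costs is derived in [5] by exact penalization. To our knowledge, none of these works determines how fast a single sequence of weights must grow in order to serve all initial states.

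**Contributions.** We consider compact convex input sets with the origin in their interior and prove three results.

1. For every system, a geometric sequence gives a delay of at most $\nu$ steps from every initial state that can be steered to zero. There is no delay if the last inputs of some time-optimal control have a relative margin $\delta$ and the ratio of the weights is a large enough multiple of $1/\delta$ (Theorem 1). For disc constraints, a delay of $\nu$ can be unavoidable with any weights (Section 4.2).
2. For a polytope and almost every system with $c$ pairs of nonreal eigenvalues, ratios $w(t)/w(t-1)\ge Kt^\kappa$ with $\kappa>c$ give the exact minimum time from every such initial state. A constant ratio is enough if $c=0$ (Theorem 2).
3. In the same generic setting, let $c\ge1$ and let $r$ be the largest modulus of a nonreal eigenvalue. Weights that are always exact and satisfy $\limsup w(t)^{1/t}>1/r$ eventually have ratios at least $t^\kappa$ for every $\kappa<\max(1,c-1)$. This extends to every $\kappa<c$ if the eigenvalue of least modulus is real (Theorem 3).

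The sufficient conditions start from the standard idea of exact penalization through an error bound of Hoffman's type [6]. The main work is to determine how that bound behaves as the minimum time grows.

**Outline.** Section 2 states the problem. Section 3 contains the theorems and their proofs. Two examples are worked out in Section 4, and Section 5 concludes.

## 2 The minimum-time control problem

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\neq0,\tag{1}$$
with $x(t)\in\mathbb R^n$ and $B\ne0$. A control is *admissible* if its values lie in $\mathcal U\subset\mathbb R^{n_u}$. Throughout, $\mathcal U$ is compact and convex, $0$ is interior to $\mathcal U$, and $\|\cdot\|$ is the Euclidean norm. Put $\Delta_t=[A^{t-1}B\ \cdots\ AB\ \ B]$, and let $\nu\le n$ be the least integer with $\operatorname{im}\Delta_\nu=\operatorname{im}\Delta_n$.

Let $T^*$ be the least time at which an admissible control brings $x_0$ to zero. Only states with $T^*<\infty$ are considered. Given positive weights and a horizon $T\ge T^*$, the relaxation of [1] is
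$$\min\ J=\sum_{t=1}^Tw(t)\|x(t)\|\quad\text{subject to (1) and }u(t)\in\mathcal U.\tag{2}$$
A minimizing trajectory that reaches zero stays there, since the control can be switched off [1, Lemma 1]. We call $w$ *exact* for $(x_0,T)$ if every minimizer has $x(T^*)=0$. We call $w$ *universal* if it is exact for all $x_0$ and all $T\ge T^*$.

**Problem 1.** *Given $(A,B,\mathcal U)$, find universal weights that grow as slowly as possible.*

Theorem 1 of [1] gives exactness if
$$w(t)>\frac{2R}{\eta}\sum_{k<t}\sqrt k\,\|\Delta_k\|\,w(k),\qquad t\ge2.\tag{3}$$
Here $R$ bounds $\mathcal U$, and $\eta$ is the least nonzero state norm along the minimizers of (2). Even with $\eta$ held fixed, (3) forces the ratios of the weights to infinity. For a controllable system with spectral radius above one, it forces $\log w(t)$ to grow at least quadratically. The weights below have $\log w(t)=O(t)$ or $O(t\log t)$.

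The letter $C$ denotes positive constants that may change from line to line. They never depend on $x_0$, on $w$ or on time indices.

## 3 The choice of the weights

### 3.1 General convex constraints

**Theorem 1.** *There is a constant $K=K(A,B,\mathcal U)$ with the following properties.*

*(i) If $w(t)\ge Kw(t-1)$ for all $t\ge 2$, then for every $x_0$ and every $T\ge T^*+\nu$, all minimizers of (2) satisfy $x(T^*+\nu)=0$.*

*(ii) Let $0<\delta\le1$, and suppose that some time-optimal control for $x_0$ has its last $\min(\nu,T^*)$ values in $(1-\delta)\mathcal U$. If $w(t)\ge(K/\delta)w(t-1)$ for all $t\ge2$, then $w$ is exact for $x_0$ and every $T\ge T^*$.*

The proof uses the following observation. By the *response* to an input sequence we mean the trajectory it generates from the zero state.

**Lemma 1.** *Let $u$ minimize (2), with $x(N)\neq0$ for some $1\le N\le T$. Let $v(0),\dots,v(N-1)$ be such that $u+\varepsilon v$ is admissible for small $\varepsilon>0$. If the response $\xi$ to $v$ satisfies $\xi(N)=-\alpha x(N)$ with $\alpha>0$, then*
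$$w(N)\|\xi(N)\|\le\sum_{\ell=1}^{N-1}w(N-\ell)\|\xi(N-\ell)\|.\tag{4}$$

*Proof.* Apply $u+\varepsilon v$ before time $N$, and $(1-\varepsilon\alpha)u$ from then on. All states from time $N$ on are multiplied by $1-\varepsilon\alpha$, which saves at least $\varepsilon$ times the left side of (4). The cost of the earlier states grows by at most $\varepsilon$ times the right side. □

*Proof of Theorem 1.* Let $\mathcal U$ lie between the centered balls of radii $\rho$ and $R$. Put $\gamma=\max_{k\le\nu}\|\Delta_k^+\|$, where $+$ denotes the pseudoinverse. There are $C_0,L\ge1$ such that the response to any input bounded by $2R$ satisfies
$$\|\xi(N-\ell)\|\le C_0L^\ell\big(\|\xi(N)\|+1\big),\qquad 0\le\ell\le N.\tag{5}$$
To see this, split $\mathbb R^n$ into two invariant subspaces on which $A$ is nilpotent and invertible respectively. The first component of $\xi$ depends on the last $n$ inputs only, so it is bounded. The second is estimated by running (1) backwards. Set $K=3C_0L(1+\gamma/\rho)$.

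For (ii), take $N=T^*$. For (i), take $N=T^*+\nu$ and $\delta=1$, and extend a time-optimal control by zeros. In both cases an admissible control $u^*$ reaches zero at time $N$ and has its last $k=\min(\nu,N)$ values in $(1-\delta)\mathcal U$.

Suppose that a minimizer $u$ has $y=x(N)\neq0$. Comparison with $u^*$ shows that $y\in\operatorname{im}\Delta_N=\operatorname{im}\Delta_k$. We can therefore change each of the last $k$ values of $u^*$ by at most $\delta\rho$ so as to reach $-(\delta\rho/\gamma)\,y/\|y\|$ at time $N$. The resulting control $\hat u$ is admissible.

Lemma 1 applies to $v=\hat u-u$, and $\|\xi(N)\|>\delta\rho/\gamma$. With $\theta=K/\delta\ge2L$, inequalities (4) and (5) give
$$1\le C_0\Big(1+\frac{\gamma}{\delta\rho}\Big)\sum_{\ell\ge1}\Big(\frac L\theta\Big)^\ell\le\frac{2C_0L(1+\gamma/\rho)}{K}=\frac23,$$
a contradiction. □

If $A$ is invertible, one may take $L=\max(2,\|A^{-1}\|)$ and $C_0=1+4R\|B\|$.

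### 3.2 Universal weights for polytopic constraints

For the rest of Section 3, $\mathcal U$ is a fixed polytope, and $c$ is the number of conjugate pairs of nonreal eigenvalues of $A$.

**Theorem 2.** *For Lebesgue almost every $(A,B)$ the following holds. Let $\kappa>c$, or let $\kappa=c=0$. Then there is $K$ such that every sequence with*
$$w(t)\ge Kt^\kappa\,w(t-1),\qquad t\ge2,$$
*is universal. In particular, $w(t)=K^t(t!)^\kappa$ is universal.*

We need some notation. Almost every $A$ has simple nonzero eigenvalues whose moduli coincide only for conjugates. Number them so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. A conjugate pair then occupies positions $q,q+1$, and we take $\arg\lambda_q\in(0,\pi)$. Choose an eigenbasis compatible with conjugation. Let $x_a$ be the coordinates of $x$, and $\beta_a$ the rows of $B$, in this basis.

The *parameters* are the real eigenvalues, the moduli and arguments of the pairs, and the real coordinates of the $\beta_a$. The map from eigenbases and parameters to $(A,B)$ is a submersion, so it suffices to treat almost every parameter. We may do this in one *box* at a time, that is, in a compact product of intervals contained in the parameter domain.

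A *column* $(j,e)$ consists of an integer *age* $j\ge0$ and a unit vector $e$ parallel to an edge of $\mathcal U$. It stands for the vector $A^jBe$, whose entry in *row* $a$ is $\lambda_a^j\beta_ae$. A family of columns is *regular* if the vectors $e$ attached to any one age are linearly independent.

Take rows $a_1<\dots<a_k$ and a regular family with ages $j_1\ge\dots\ge j_k$ and *gaps* $g_i=j_i-j_{i+1}$. Its *normalized minor* is
$$F=\frac{\det[\lambda_{a_i}^{j_l}\beta_{a_i}e_l]}{\prod_l\lambda_{a_l}^{j_l}}=\sum_\sigma\gamma_\sigma\prod_{i<k}b_{\sigma,i}^{\,g_i},\qquad b_{\sigma,i}=\prod_{l\le i}\frac{\lambda_{a_{\sigma(l)}}}{\lambda_{a_l}}.\tag{6}$$
Here $\sigma$ runs over permutations and $\gamma_\sigma=\operatorname{sgn}\sigma\prod_l\beta_{a_{\sigma(l)}}e_l$. Since $|b_{\sigma,i}|\le1$, we have $|F|\le C$.

The polynomials $(\lambda,\beta)\mapsto\lambda^j\beta e$ of a regular family are linearly independent. Hence each determinant in (6) is a nonzero polynomial, and almost every parameter satisfies

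**(G)** *No normalized minor vanishes.*

A minor is *leading* if its rows are $1,\dots,k$. Let $\mu(t)$ be the least modulus of a leading normalized minor with all ages below $t$.

**Lemma 2.** *Under (G), there is $K$ such that $w$ is universal whenever $w(t)\ge Kw(t-1)/\mu(t)$ for all $t\ge2$.*

*Proof.* Let $N=T^*$, let $u^*$ be time-optimal, and suppose that a minimizer $u$ has $y=-x(N)\ne0$. The response to $u^*-u$ equals $y$ at time $N$. The cone of feasible directions at any point of a polytope is generated by vectors parallel to edges. By Carathéodory's theorem,
$$y=\sum_{i=1}^k\alpha_iA^{j_i}Be_i,\qquad\alpha_i>0,\quad N>j_1\ge\dots\ge j_k,\tag{7}$$
where $e_i$ is feasible at $u(N-1-j_i)$ and the vectors $A^{j_i}Be_i$ are linearly independent. The family is therefore regular. Apply Cramer's rule in the first $k$ rows, and bound the cofactors by (6). With $L=1/|\lambda_n|$,
$$\alpha_i\le\frac{C\|y\|}{\mu(N)}|\lambda_i|^{-j_i}\prod_{l>i}\Big|\frac{\lambda_{l-1}}{\lambda_l}\Big|^{j_l}\le\frac{C\|y\|}{\mu(N)}L^{j_i}.$$
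The response to the inputs $\alpha_ie_i$ thus satisfies
$$\|\xi(N-\ell)\|=\Big\|A^{-\ell}y-\sum_{j_i<\ell}\alpha_iA^{j_i-\ell}Be_i\Big\|\le\frac{CL^\ell\|y\|}{\mu(N)}.$$
Moreover, $w(N-\ell)\le w(N)\,(\mu(N)/K)(\mu(1)/K)^{\ell-1}$. For large $K$ this contradicts (4). □

To estimate $\mu$ we begin with a crude bound. The device of removing one monomial at a time comes from Nazarov's proof of the Turán–Nazarov inequality [7].

**Lemma 3.** *Let $\kappa_0=(n+4)\,n!$. For almost every parameter and all large integers $D$, every normalized minor with gaps at most $D$ has modulus at least $D^{-\kappa_0}$.*

*Proof.* Fix the $\beta_a$ so that the minors with all ages equal are nonzero. Shift the ages so that $j_k=0$. The determinant is a polynomial in the eigenvalues with at most $n!$ monomials. The coefficient of the diagonal monomial $\prod_l\lambda_{a_l}^{j_l}$ is a product of minors of the kind just fixed, so it is bounded away from zero.

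Use as variables the real eigenvalues, the moduli of the pairs, and the numbers $\mathrm e^{\mathrm i\arg\lambda_q}$. Distinct monomials become distinct Laurent monomials with exponents $O(D)$. For a suitable variable $\zeta$ and integer $h=O(D)$, the operator $\zeta\partial_\zeta-h$ removes any chosen nondiagonal monomial and multiplies the diagonal one by a nonzero integer. Fewer than $n!$ such steps isolate the diagonal monomial.

Let $P$ be any of the Laurent polynomials met on the way. If $\zeta$ is at distance at least $\eta$ from the nonzero roots of $P$ in that variable, then $|\zeta\partial_\zeta P|\le CD\eta^{-1}|P|$. By Fubini's theorem this fails on a set of measure $O(D\eta)$.

Take $\eta=D^{-n-2}$. Then $|F|\ge(CD^{n+3})^{-n!}$ outside a set of measure $O(D^{-n-1})$. There are $O(D^{n-1})$ minors to consider, and the Borel–Cantelli lemma concludes. □

**Lemma 4.** *For almost every parameter, $\inf_t\mu(t)>0$ if $c=0$, and $\inf_tt^\kappa\mu(t)>0$ for every $\kappa>c$.*

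*Proof.* In a leading minor, call the gap $g_i$ *oscillating* if $\lambda_i,\lambda_{i+1}$ are conjugate, and *separating* otherwise. There is $\omega<1$, depending on the box, such that:

- $b_{\sigma,i}=1$ if $\sigma$ preserves $\{1,\dots,i\}$;
- $b_{\sigma,i}=\mathrm e^{-2\mathrm i\arg\lambda_i}$ if the gap is oscillating and $\sigma\{1,\dots,i\}=\{1,\dots,i-1,i+1\}$;
- $|b_{\sigma,i}|\le\omega$ in all other cases.

Let $c=0$. Any sequence of leading minors has a subsequence in which the size and the $e_l$ are fixed, and each gap is constant or tends to infinity. Along it, (6) tends to a product of normalized minors, which is nonzero by (G). This proves the first assertion.

*Step 1: separation of scales.* Let $t$ be a large power of two. Lowering every separating gap above $\lceil\log^2t\rceil$ to that value changes $F$ by less than any power of $1/t$. This leaves $O(t^c\log^{2n}t)$ minors.

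Fix a small $\varepsilon>0$, and put $D_0=\lceil t^\varepsilon\rceil$ and $D_{i+1}=D_i^{\kappa_0+2}$. A minor has at most $c$ oscillating gaps. So for some $D\in\{D_0,\dots,D_c\}$, each of its gaps is either at most $D$ (*slow*) or above $D^{\kappa_0+2}$ (*fast*). All fast gaps are oscillating.

Let $\tilde F$ be obtained from (6) by deleting the terms that fall under the third case at some fast gap. This truncation also changes $F$ by less than any power of $1/t$. Let $\Omega_\tau$ be the part of the box where all normalized minors with only slow gaps have modulus at least $\tau D^{-\kappa_0}$. We claim that, for fixed $\tau>0$ and $0<s<1$, and for large $D$,
$$\int_{\Omega_\tau}|\tilde F|^{-s}\le CD^{(f+1)\kappa_0},\tag{8}$$
where $f$ is the number of fast gaps.

*Step 2: proof of (8).* We use induction on $f$, the case $f=0$ being immediate. Let $g=g_q$ be the fast gap of largest index, and put $\varphi=\arg\lambda_q$. Laplace expansion gives
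$$\tilde F=PQ-P'Q'\mathrm e^{-2\mathrm ig\varphi}.\tag{9}$$
Here $P$ is the truncated leading minor of the first $q$ columns, and $Q$ is the normalized minor of the remaining rows and columns. The factors $P',Q'$ are obtained from $P,Q$ by exchanging rows $q$ and $q+1$. Complex conjugation shows that $|P'|=|P|$.

Freeze the other parameters, and divide the range of $\varphi$ into intervals of length between $1/g$ and $2/g$. A minor with only slow gaps has $\varphi$-derivative $O(D)$. Hence an interval $I$ that meets $\Omega_\tau$ lies in $\Omega_{\tau/2}$. We show that on such an interval
$$|\partial_\varphi Z|\le CD^{\kappa_0+1}|Z|\qquad\text{for }Z=P,P',Q,Q'.\tag{10}$$
This is clear for $Q$ and $Q'$, and for $P$ and $P'$ when $f=1$.

If $f>1$, let $q'$ be the index of the preceding fast gap, and shift the first $q$ ages so that $j_q=0$. Then $P$ is a combination, with coefficients independent of $\varphi$, of two determinants on the columns $q'+1,\dots,q$. Their rows are $a,q'+2,\dots,q$, with $a=q'$ or $a=q'+1$. Replacing row $q$ by row $q+1$ in this combination gives $P'$.

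On these columns, the rows $q'+2,\dots,q+1$ form a basis whose normalized minor has only slow gaps. Expand the $\varphi$-derivative of row $q$ in this basis. By Cramer's rule, the coefficients $\alpha,\alpha'$ of rows $q,q+1$ are $O(D^{\kappa_0+1})$. The other basis rows already occur in both determinants, so $\partial_\varphi P=\alpha P+\alpha'P'$. The same reasoning applies to $P'$. Since $|P'|=|P|$, (10) follows.

By (10), either $P$ vanishes on all of $I$, or $|P|$ varies on $I$ by a factor at most two. In the second case write $\tilde F=PQ(1-\zeta)$, using (9). The derivative of $\arg\zeta$ lies in $[-3g,-g]$, and $|1-\zeta|\ge|\sin\arg\zeta|$. As $s<1$, in either case
$$\int_I|\tilde F|^{-s}d\varphi\le CD^{\kappa_0}\int_I|P|^{-s}d\varphi.$$
Sum over $I$, integrate in the other parameters, and apply the induction hypothesis to $P$ on $\Omega_{\tau/2}$. This proves (8).

*Step 3: conclusion.* By (8), the union over all our minors of the sets $\Omega_1\cap\{|\tilde F|\le2t^{-\kappa}\}$ has measure at most
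$$Ct^{c-s\kappa}D_c^{(c+1)\kappa_0}\log^{2n}t.$$
For $s$ close to $1$ and $\varepsilon$ small, this is summable over the powers of two. By Lemma 3, almost every parameter lies in $\Omega_1$ for all large $D$. Thus $\mu(t)\ge t^{-\kappa}$ for all large powers of two. Since $\mu$ is positive and nonincreasing, and it suffices to treat rational $\kappa$, the lemma follows. □

*Proof of Theorem 2.* Insert the bounds of Lemma 4 into Lemma 2. □

**Remark 1.** These arguments prove Theorems 1 and 2, with other constants, for any norm in (2), including the $\ell_1$-norm. The constant in Theorem 2 depends on Diophantine properties of the system, and the proof does not compute it.

### 3.3 Necessity of factorial growth

Let $c\ge1$, and let $r$ be the largest modulus of a nonreal eigenvalue. Put $c_-=c$ if $c=1$ or $\lambda_n$ is real, and $c_-=c-1$ otherwise.

**Theorem 3.** *For almost every $(A,B)$ with $c\ge1$ the following holds. If $w$ is universal and $\limsup w(t)^{1/t}>1/r$, then for every $\kappa<c_-$,*
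$$w(t)\ge t^\kappa w(t-1)\qquad\text{for all large }t.$$

The idea is to find a time-optimal control in which a change of the last inputs can be almost cancelled by changing much earlier ones. Such a change lowers the cost just before arrival and creates only a very small terminal error.

We assume (G) and first set up the geometry. Write $E_{\le a}$ for the real vectors whose coordinates of index above $a$ vanish, and define $E_{<a}$ and $E_{\ge a}$ similarly. A real covector $p$ is *supported on* $S$ if $px=\sum_{a\in S}p_ax_a$.

Index the elements of $\mathcal U^n$ by age, $u=(u_0,\dots,u_{n-1})$, and put $\Delta u=\sum_jA^jBu_j$. We say that $p$ *selects* the face of $\mathcal U^n$ on which $p\Delta u$ is largest. For a face $\mathcal F$, let $W(\mathcal F)$ be the image under $\Delta$ of its direction space. Two facts will be used repeatedly.

- The direction space of a face of a power of $\mathcal U$ has a regular family of columns as a basis. By (G), a nonzero covector supported on $S$ annihilates no regular family of $|S|$ columns.
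- If $p$ selects $\mathcal F$, then every $p'$ near $p$ selects the face of $\mathcal F$ on which $p'\Delta$ is largest. This is $\mathcal F$ itself if $p'$ annihilates $W(\mathcal F)$.

Fix $1\le m\le c$. Let the first $m$ pairs start at positions $q_1<\dots<q_m=q$, with $\lambda_{q_k}=r_k\mathrm e^{\mathrm i\varphi_k}$. Put
$$S_0=\{1,\dots,q_1+1\},\quad S_k=\{q_k,\dots,q_{k+1}+1\}\ \ (0<k<m),\quad S_m=\{q,\dots,n\}.$$
By (G), the projection of $\Delta\mathcal U^n$ on the coordinates $S_k$ has full dimension. Each of its proper faces comes from a face of $\mathcal U^n$ of the same dimension, selected by a covector supported on $S_k$.

Let $\mathcal F_0$ and $\mathcal F_m$ come from facets, with selecting covectors $p^0$ and $p^m$. For $0<k<m$, let $\mathcal F_k$ come from a face of codimension two. The spaces $W_k=W(\mathcal F_k)$ then have dimensions $q_1$ for $k=0$, $q_{k+1}-q_k$ for $0<k<m$, and $n-q$ for $k=m$.

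We require the age-zero factor of $\mathcal F_m$ to have positive dimension. To arrange this, follow a path of nonzero covectors supported on $S_m$ from some $p$ to $-p$. The maximizer of $pBu_0$ over $\mathcal U$ cannot remain a single vertex along the path. Stop where it is not one, and take a facet containing the face selected there.

Let $d\neq0$ be a direction of $\mathcal F_m$ such that $z=\Delta d\in E_{\le q+1}$. By (G), $d$ is unique up to scale, its coordinates in a regular basis are all nonzero, and $z_q\ne0$. In particular $Bd_0\neq0$.

For $0<k<m$, let $\Pi_k$ be the plane of covectors supported on $S_k$ that annihilate $W_k$. By (G), both $p\mapsto p_{q_k}$ and $p\mapsto p_{q_{k+1}}$ map $\Pi_k$ bijectively onto $\mathbb C$. They define a diffeomorphism of the circle,
$$h_k:\ \arg p_{q_k}\mapsto\arg p_{q_{k+1}}.$$
Fix a nondegenerate closed arc $I_k$ such that every nonzero $p\in\Pi_k$ with $\arg p_{q_k}\in I_k$ selects $\mathcal F_k$.

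Put $\Pi_0=\mathbb Rp^0$, let $h_0$ be the constant $\arg p^0_{q_1}$, and let $\psi^*=\arg p^m_q$. Both coordinates are nonzero by (G). Since $p^mz=0$, we have $\operatorname{Re}(\mathrm e^{\mathrm i\psi^*}z_q)=0$. For a vector of integers $g=(g_1,\dots,g_m)$, define
$$\psi_k=h_{k-1}(\psi_{k-1})-g_k\varphi_k\pmod{2\pi},\qquad k=1,\dots,m.$$
Call $g$ *valid* if $\psi_k\in I_k$ for $0<k<m$.

The same faces and arcs serve throughout a small box around the given parameter. There $h_k$ and $\psi^*$ depend analytically on the parameters of the rows $S_k$ and $S_m$ respectively. Countably many such boxes cover the parameters satisfying (G), and we work in one of them.

**Lemma 5.** *Suppose that $m=1$ or $q+1<n$, and let $0<\kappa<m$. For almost every parameter and every large power of two $M$, the following holds with $\delta=M^{-\kappa}$. Each of the two arcs $\psi^*\pm[\delta,2\delta]$ contains $\psi_m(g)$ for some valid $g\in[M,2M]^m$.*

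*Proof.* For almost every $\varphi$ and every $\varepsilon>0$, the first $M$ multiples of $\varphi$ modulo $2\pi$ have discrepancy $O(M^{-1+\varepsilon})$ [8, Ch. 2, §3]. This settles $m=1$.

For $m\ge2$ we first replace $\psi^*$ by a uniformly distributed target $\psi$ and estimate a variance, as in doubly metric Diophantine approximation [9]. Give the box its uniform probability measure, and fix $0<\eta<\min(1,m-\kappa)$. Restrict $g_m$ to multiples of $\lceil M^\eta\rceil$, and the other $g_k$ to multiples of a large constant.

Validity does not involve $g_m$ or $\varphi_m$. If all $\varphi_k/\pi$ are irrational, equidistribution shows that for large $M$ there are at least $C^{-1}M^{m-\eta}$ valid vectors, with $C$ depending only on the box.

Let $Y(\psi)$ count the valid $g$ with $\psi_m(g)\in\psi+[\delta,2\delta]$. Its variance in $\psi$ is a sum over valid pairs $g,g'$. Each term is the normalized length of the overlap of two arcs, minus $(\delta/2\pi)^2$. We average over the box, using $\partial\psi_k/\partial\varphi_k=-g_k+O(1)$.

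- The pairs $g=g'$ contribute at most $CM^{m-\eta}\delta$.
- Let $g_m\ne g_m'$, and vary $\varphi_m$ alone. The difference $\psi_m(g)-\psi_m(g')$ has derivative $g_m'-g_m+O(1)$, so its density on the circle is at most $(1+CM^{-\eta})/2\pi$. These pairs contribute at most $CM^{2m-3\eta}\delta^2$.
- Otherwise, let $k<m$ be the largest index with $g_k\ne g'_k$. The maps $h_k,\dots,h_{m-1}$ are bi-Lipschitz, so an overlap requires $\psi_k(g)-\psi_k(g')=O(\delta)$. Varying $\varphi_k$ shows that this has probability $O(\delta)$. These pairs contribute at most $CM^{2m-1-\eta}\delta^2$.

By Chebyshev's inequality, the probability that there are at least $C^{-1}M^{m-\eta}$ valid vectors and yet $Y(\psi)=0$ is at most
$$C\big(M^{\kappa+\eta-m}+M^{-\eta}+M^{\eta-1}\big).$$
This is summable over the powers of two, and the same bound holds for the other arc. The conclusion therefore holds for almost every target and almost every parameter of the rows $1,\dots,q+1$, which are the only rows used so far.

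Fix those parameters. It remains to show that $\psi^*$ is a nonconstant analytic function of the others, since it then avoids any given null set almost everywhere. Suppose it is constant. On a regular basis $(j_l,e_l)$ for $\mathcal F_m$, the fixed row with entries $\operatorname{Re}(\mathrm e^{\mathrm i\psi^*}\lambda_q^{j_l}\beta_qe_l)$ then always annihilates $d$. This row is nonzero by (G), as $n-q\ge2$.

But the coordinates of $d$ are proportional to the signed maximal minors of the rows $q+2,\dots,n$. These are linearly independent polynomials, being the determinants of distinct subfamilies of the independent functions $\lambda^{j_l}\beta e_l$. This is a contradiction. □

**Lemma 6.** *Assume (G) and the conclusion of Lemma 5, and let $\theta>1/r_m$. There are $C$ and $N_0$ with the following property. If $w$ is universal, $N\ge N_0$, and*
$$w(N-\ell)\le\theta^{1-\ell}w(N-1),\qquad1\le\ell<N,\tag{11}$$
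*then $w(N)\ge C^{-1}N^\kappa w(N-1)$.*

*Proof.* Let $M$ be the largest power of two with $2mM+n\le N$, and let $g$ be either of the vectors given by Lemma 5. The input of age $j$ is the one applied at time $N-1-j$. *Block* $k$ consists of the $n$ ages starting at $g_{k+1}+\dots+g_m$, so that block $m$ starts at age zero. We write $\approx$ for equality up to an error exponentially small in $M$.

*Step 1: the effect of the early blocks.* Put
$$V_0=0,\qquad X_k=V_{k-1}+W_{k-1},\qquad V_k=A^{g_k}X_k.$$
Thus $V_m$ is the set of responses at time $N$ to variations along the faces $\mathcal F_k$ in the blocks $k<m$. We claim that $\dim V_k=q_k$ and
$$V_k\approx\bar V_k(\psi_k),\qquad\bar V_k(\psi)=\{x\in E_{\le q_k+1}:\operatorname{Re}(\mathrm e^{\mathrm i\psi}x_{q_k})=0\}.\tag{12}$$

Assume this for $k-1$, and consider $\bar X=\bar V_{k-1}(\psi_{k-1})+W_{k-1}$, with $\bar V_0=0$. By (G) for the rows $q_{k-1}+2,\dots,q_k+1$, the sum is direct and projects injectively into $E_{\le q_k+1}$. By (G) for the rows $q_{k-1},\dots,q_k-1$, it projects onto $E_{<q_k}$. For $k=1$ both facts follow directly from (G). By compactness they hold with bounds uniform in $\psi_{k-1}$, and so they also hold for $X_k\approx\bar X$.

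It follows that $X_k$ is the sum of a bounded graph over $E_{<q_k}$ and a line $\mathbb Rx'$, where $x'\in E_{\ge q_k}$ is a unit vector with $|x'_{q_k}|\ge C^{-1}$. The space $\bar X$ is annihilated by a covector of $\Pi_{k-1}$ whose coordinate $q_k$ has argument $h=h_{k-1}(\psi_{k-1})$. Therefore $\operatorname{Re}(\mathrm e^{\mathrm ih}x'_{q_k})\approx0$. The map $A^{g_k}$ brings the graph exponentially close to $E_{<q_k}$. It also rotates $x'_{q_k}$ by $g_k\varphi_k$ and makes the coordinates of $x'$ beyond $q_k+1$ relatively negligible. This gives (12).

We also have
$$\|A^{-\ell}v\|\le Cr_k^{-\ell}\|v\|,\qquad v\in V_k,\quad0\le\ell\le g_k.$$
This is clear for the coordinates up to $q_k+1$. The injectivity above then gives it for $\ell=g_k$. Applying $A^{g_k-\ell}$ to $A^{-g_k}v$ gives it for the remaining coordinates.

Use this estimate block by block, recalling that $r_k\ge r_m$. Every $v\in V_m$ is then produced by a variation in the blocks $k<m$ whose response satisfies
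$$\|\xi(N-\ell)\|\le Cr_m^{-\ell}\|v\|,\qquad0\le\ell\le N.\tag{13}$$

*Step 2: a profitable change of the last inputs.* Choose a relatively interior point $u$ of $\mathcal F_m$ such that $\tau\mapsto\|A^{-1}B(u_0+\tau d_0)\|$ is not affine on the chord $\mathcal F_m\cap(u+\mathbb Rd)$. If $p^mB\ne0$, any such point will do: $p^mBu_0>0=p^mBd_0$, so $Bu_0$ and $Bd_0$ are independent. If $p^mB=0$, the age-zero factor is $\mathcal U$, and we take $u_0$ near zero. After a small perturbation of $u$, both ends of the chord lie in relative interiors of facets of $\mathcal F_m$. Let $4\chi>0$ be the increase in the slope of the above convex function from one end to the other.

Fix an integer $\ell_0\ge n$, to be specified in Step 4. At each age $n\le j<\ell_0$, the function $p^mA^jBu_j$ is maximized at a single vertex $u_j$, by (G). Put $d_j=0$ at these ages, and define
$$f(\tau)=\sum_{\ell=1}^{\ell_0}w(N-\ell)\|y^{(\ell)}(\tau)\|,\qquad y^{(\ell)}(\tau)=-\sum_{j<\ell}A^{j-\ell}B(u_j+\tau d_j).$$
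The vector $y^{(\ell)}(\tau)$ is the state at time $N-\ell$ of any trajectory that uses these inputs and vanishes at time $N$.

All terms of $f$ are convex, so its slope increases by at least $4\chi w(N-1)$ along the chord. At one of the two ends, the inward derivative of $f$ is therefore at most $-2\chi w(N-1)$. Call this end $u^+$, and let $\mathcal F^+$ be its facet. Change the signs of $d$ and $z$ if necessary, so that $-d$ points inward.

*Step 3: a time-optimal control ending with $u^+$.* We have $W_m\cap E_{\le q+1}=\mathbb Rz$ and $z\notin W(\mathcal F^+)$. Hence
$$\bar V_m(\psi^*)\oplus W(\mathcal F^+)=\ker p^m.$$
By (12), some covector $p=p^m+o(1)$ annihilates $V_m$ and $W(\mathcal F^+)$. Again by (12),
$$pz\approx2|p_q|\operatorname{Re}(\mathrm e^{\mathrm i\psi_m}z_q)=\pm2|p_q||z_q|\sin(\psi_m-\psi^*),$$
with a sign independent of $g$. Choose the arc in Lemma 5 for which $pz>0$. Then, for large $N$, $p$ selects $\mathcal F^+$ in block $m$, and the vertices of Step 2 at the ages $n\le j<\ell_0$.

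Next we show that $p$ selects $\mathcal F_k$ in each block $k<m$. Suppose that $p'$ is bounded, annihilates $V_k$, and has $|p'_{q_k}|\ge C^{-1}$ and $\arg p'_{q_k}=\psi_k+o(1)$. This holds for $p'=p$ and $k=m$. The covector $p''=r_k^{-g_k}p'A^{g_k}$ annihilates $X_k$ and has the following properties.

- Its coordinates beyond $q_k+1$ tend to zero.
- It satisfies $|p''_{q_k}|=|p'_{q_k}|$ and $\arg p''_{q_k}=h_{k-1}(\psi_{k-1})+o(1)$.
- It is bounded, since $X_k$ contains a bounded graph over $E_{<q_k}$.
- If $k>1$, its coordinates before $q_{k-1}$ tend to zero, by (12).

So $p''$ is within $o(1)$ of $\Pi_{k-1}$. If $k=1$, it is close to a positive multiple of $p^0$. If $k>1$, it satisfies our supposition with $k-1$ in place of $k$, and $\psi_{k-1}\in I_{k-1}$. In both cases it annihilates $W_{k-1}$ exactly, and hence selects $\mathcal F_{k-1}$. Descending induction proves the assertion.

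Choose a control of length $N$ that maximizes $p\sum_{j<N}A^jBu_j$, equals $u^+$ in block $m$, and is relatively interior to $\mathcal F_k$ in each block $k<m$. Let $x_0$ be the state that it steers to zero at time $N$. Any other admissible control doing so maximizes the same function. By (G), the maximizing face has dimension at most $n-1$, and the map $u\mapsto\sum_jA^jBu_j$ is injective on it. Our control is thus the only admissible one with $x(N)=0$. Since $w$ is universal, it minimizes (2) with $T=N$.

*Step 4: the first variation.* As $z\in\bar V_m(\psi^*)$, there is $v\in V_m$ with $\|v-z\|\le C\delta$. Vary the control by $-d$ in block $m$, and by the variation of Step 1 producing $v$ in the other blocks. This direction is feasible, and its response at time $N$ is $v-z$.

For $\ell\le\ell_0$, the response at time $N-\ell$ is $-\partial_\tau y^{(\ell)}+A^{-\ell}(v-z)$. For $\ell>\ell_0$ it obeys (13). By optimality and (11),
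$$0\le C\delta\,w(N)+w(N-1)\Big(-2\chi+C_{\ell_0}\delta+C\theta\sum_{\ell>\ell_0}(\theta r_m)^{-\ell}\Big),$$
where $\chi$ and $C$ do not depend on $\ell_0$. Choose $\ell_0$, and then $N_0$, so that the bracket is at most $-\chi$. Since $\delta\le CN^{-\kappa}$, the lemma follows. □

*Proof of Theorem 3.* Discard the null sets of Lemma 5 for all rational $\kappa$. Choose $\theta$ with $1/r<\theta<\limsup w(t)^{1/t}$. The sequence $w(t)\theta^{-t}$ is unbounded, so (11) holds for arbitrarily large $N$.

For such an $N$, Lemma 6 with $m=1$ and $\kappa=1/2$ gives
$$w(N)\ge C^{-1}\sqrt N\,w(N-1)\ge\theta w(N-1).$$
Then (11) holds for $N+1$, and by induction for all later indices. In particular $w(t)^{1/t}\to\infty$.

We may now repeat the argument with $m=c_-$, any $\theta>1/r_m$ and any rational $\kappa\in(0,m)$. Lemma 5 applies because $m=1$ or $q_m+1<n$. The constant is absorbed by decreasing $\kappa$. □

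Theorems 2 and 3 combine as follows.

**Corollary 1.** *Let $\mathcal U$ be a polytope. For almost every $(A,B)$, the weights $\theta^t$ are universal for all large $\theta$ if and only if the spectrum of $A$ is real. For almost every $(A,B)$ with $c\ge1$, $r>1$ and $c_-=c$,*
$$\inf\Big\{\limsup_{t\to\infty}\frac{\log w(t)}{t\log t}:\ w\text{ nondecreasing and universal}\Big\}=c.$$

For the second assertion, note that every nondecreasing sequence meets the growth hypothesis of Theorem 3 when $r>1$.

**Remark 2.** A longer horizon does not rescue geometric weights. In Step 4, the terminal error can be removed within $\nu$ further steps. This only replaces $C\delta\,w(N)$ by $C\delta\max_{N\le t<N+\nu}w(t)$. So in the setting of Theorem 3, for each $\theta>1/r$ there is an initial state at which $\theta^t$ fails to be exact for all large $T$.

## 4 Examples

### 4.1 A double integrator system

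The first example of [1] is
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathcal U=[-1,1].$$
It is not generic, but the representation (7) can be used directly, with $A^jB=(j,1)^\top$. The response $\xi(N-\ell)$ is $A^{-\ell}y$ or $0$, unless there are two columns and $j_2<\ell\le j_1$. In that case
$$\xi(N-\ell)=\frac{y_1-j_2y_2}{j_1-j_2}\,(j_1-\ell,\ 1)^\top.$$
In all cases $\|\xi(N-\ell)\|\le(1+\ell)\|y\|$. Now $\sum_{\ell\ge1}(1+\ell)\theta^{-\ell}=1$ for $\theta=2+\sqrt2$, and the sum in (4) is finite. Hence (4) fails, and *the weights $(2+\sqrt2)^t$ are universal.*

The linear weights used experimentally in [1] are not universal. Take $w(t)=t$, $T=10$ and $x_0=(55,-10)^\top$. Then $T^*=10$, and $u\equiv1$ is the only time-optimal control. Lowering $u(0)$ changes $J$ at the rate
$$10\sqrt{82}-\sum_{t=1}^9t\,\frac{(11-t)(t-1)-2}{\sqrt{(11-t)^2+4}}.$$
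The first term is below $91$. The summands for $t=7,8,9$ total more than $120$, and the only negative summand exceeds $-1$. The rate is negative, so no minimizer is time-optimal.

### 4.2 A multi-input system

We show that the delay in Theorem 1(i) is optimal for every $\nu\ge1$. Let $\mathcal U$ be the unit disc, with components $u_1,u_2$. Take the state $(s,y_1,\dots,y_\nu)$ and the dynamics
$$y_1(t+1)=y_\nu(t)+u_2(t),\qquad y_i(t+1)=y_{i-1}(t)\quad(2\le i\le\nu),$$
$$s(t+1)=y_\nu(t)+u_2(t)+u_1(t).$$
This system is controllable with index $\nu$. Start from $y_\nu=2$, with all other coordinates zero. For $1\le t\le\nu$,
$$y_t(t)=2+u_2(0)\ge1,\qquad y_t(\nu+t)=2+u_2(0)+u_2(\nu).$$
Thus $T^*=\nu+1$, and any control reaching zero by time $2\nu$ has $u(0)=u(\nu)=(0,-1)$. The cost of such a control is at least $J_0=\sqrt2\,w(1)+\sum_{t=2}^\nu w(t)$.

Now take $u(0)=(-\varepsilon,-\sqrt{1-\varepsilon^2})$, $u(\nu)=(0,-1)$ and all other inputs zero. The cost is
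$$J_0-\varepsilon w(1)/\sqrt2+O(\varepsilon^2),$$
which is below $J_0$ for small $\varepsilon>0$. So, whatever the positive weights and the horizon $T\ge T^*$, no minimizer reaches zero before time $T^*+\nu$. In particular, no weights satisfy (3) for this initial state, and Theorem 2 cannot extend to all systems with all convex input sets.

## 5 Conclusion

Geometric weights solve the minimum-time problem to within $\nu$ steps, uniformly in the initial state, for any compact convex input set with the origin in its interior. For polytopes and almost every system, one weight sequence gives the exact minimum time from all initial states. Its growth is governed by the number $c$ of oscillatory modes.

Two questions remain open. When $c\ge2$ and the eigenvalues of least modulus are nonreal, we have only located the critical exponent in $[c-1,c]$. When $r\le1$, we have not excluded nondecreasing universal sequences with $\limsup w(t)^{1/t}\le1/r$.
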